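# Consistency of linear interpolation with maximum entropy by an exchange argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear interpolation with maximum entropy (LIME) weights the near neighbors of a test point by solving a convex program. We give a short, self-contained proof of the main theorem of Gupta, Gray, and Olshen, that LIME estimates are consistent when the features are bounded. The proof never solves the program. Moving a little weight from one neighbor to another yields the only bound needed, for any convex distortion. We also give a short proof of their theorem that a test point is eventually in the convex hull of its neighbors, with $\log\log n$ in place of $\log n$ in the hypothesis. For unbounded features, classification remains consistent, but a conjectured extension of the regression theorem is false.

**Index Terms**

nonparametric regression, nearest neighbors, maximum entropy, universal consistency, convex hulls

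## I. THE CONSISTENCY PROBLEM

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be iid pairs, with features in $\mathcal R^d$ and real labels, and let $m(x)=E[Y\mid X=x]$. A weighted nearest-neighbor method estimates $m(X)$ by

$$\hat Y_n=\sum_{i=1}^n w_iY_i, \tag{1}$$

where $w$ is a probability mass function (pmf) on the $k$ nearest neighbors of $X$, computed from the features alone. The LIME weights of Gupta, Gray, and Olshen [1] balance the accuracy with which $\sum_i w_iX_i$ reproduces $X$ against the entropy of $w$. Two questions arise:

- Does $\hat Y_n$ converge to $m(X)$ without smoothness assumptions? (*consistency*)
- Can some weighting of the neighbors reproduce $X$ exactly? (*convex hull containment*)

The main theorem of [1], its Theorem 1, answers the first question for bounded features and $l_p$ distortion. Its proof is deferred to Friedlander and Gupta [2], and we know of no other. As summarized in [1] and in the abstract of [2], that approach shows that the solution of the nonsmooth penalized problem has exponential form, bounds the parameters in the exponent, and appeals to Stone's theory of consistent weights [3].

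The second question is answered by Theorem 3 of [1], which has the longest proof in that paper. The proof is written for the plane and rests on a uniform deviation inequality for Vapnik–Chervonenkis classes.

We prove both theorems directly. For the first, a comparison of two weights replaces the analysis of the optimization problem. Stone's theorem is not invoked. We use his counting idea, with a full proof, followed by a single approximation. For the second, one deterministic ball replaces the class of all balls and wedges. Only textbook facts of analysis and probability are assumed. The results are stated in Sections II–IV and proved in the Appendix.

## II. LIME WEIGHTS ARE NEARLY UNIFORM

Fix a norm $\|\cdot\|$ on $\mathcal R^d$ and integers $1\le k=k(n)\le n$. Let $R_n$ be the $k$th smallest of the distances $\|X_i-X\|$, $i\le n$. The neighborhood $J_n$ is a set of at least $k$ indices $i\le n$ with $\|X_i-X\|\le R_n$, chosen measurably from the features. Thus ties may all be kept, as in [1], or broken by any such rule. Independent random tie-breaking is also allowed, in which case "given the features" includes the randomization.

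Fix $\lambda>0$ and a convex distortion $D:\mathcal R^d\to[0,\infty)$, such as an $l_p$ norm or squared error. Every such $D$ is Lipschitz on bounded sets. The LIME weights minimize

$$D\Big(\sum_{i\in J_n}w_i(X_i-X)\Big)-\lambda H(w),\qquad H(w)=-\sum_{i\in J_n}w_i\ln w_i, \tag{2}$$

over pmfs on $J_n$. The objective is continuous and strictly convex on a simplex. Hence the minimizer is unique and, for each $J_n$, depends continuously on the features.

*Lemma 1 (Exchange):* If $D$ has Lipschitz constant $L$ on $\{u:\|u\|\le R_n\}$, then the LIME weights satisfy, for all $i,j\in J_n$,

$$w_i\le e^{L\|X_i-X_j\|/\lambda}\,w_j,\qquad\text{and hence}\qquad w_i\le \frac{e^{2LR_n/\lambda}}{k}. \tag{3}$$

For $l_p$ distortion, a bound of this kind also follows from the exponential form and parameter bounds of [2]. The point of the lemma is that neither is needed.

## III. CONSISTENCY

*Theorem 1 (LIME consistency):* Let $X$ have any distribution with bounded support, and let $k\to\infty$ and $k/n\to0$. If $1\le r<\infty$ and $E|Y|^r<\infty$, then the LIME estimate satisfies

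$$E|\hat Y_n-m(X)|^r\to0.$$

Taking both $D$ and $\|\cdot\|$ to be the $l_p$ norm gives Theorem 1 of [1].

Besides (3), the proof needs the fact that no training point is used too often. The following lemma and its proof are essentially Stone's [3]; see [4], [5] for versions in normed spaces. We arrange the count so that the treatment of ties plays no role.

*Lemma 2 (Counting):* There is a constant $\gamma$, depending only on the normed space, with the following property. If $w$ is a pmf on $J_n$ computed from the features and all $w_i\le C/k$, then every Borel function $g\ge0$ satisfies

$$E\sum_i w_i\,g(X_i)\le(1+\gamma C)\,Eg(X). \tag{4}$$

### A. Unbounded Features

The proof of Theorem 1 gives some information without bounded support.

*Corollary 1:* Let $X$ have any distribution, and let $k\to\infty$ and $k/n\to0$. If $E|Y|<\infty$, then $\hat Y_n\to m(X)$ in probability. If $Y$ is bounded, the convergence holds in every $L^r$, $1\le r<\infty$. In particular, with finitely many classes, the error probability of the LIME classifier tends to the Bayes error.

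The appendix of [1] conjectures that $E\|X\|^p<\infty$ and $E|Y|^p<\infty$ imply convergence in $L^{p'}$ for $1<p'<p$. This fails if the only conditions on $k$ are those of Theorem 1.

*Proposition 1 (Moments do not suffice):* Let $d=1$, $D(u)=|u|$, and $\lambda=1$. There are a sequence $k\to\infty$ with $k/n\to0$ and a pair $(X,Y)$ such that $X$ has a density, all moments of $X$ and $Y$ are finite, and

$$\limsup_{n\to\infty}E|\hat Y_n-m(X)|=\infty .$$

Györfi, Pestov, Walk, and Weiss [6] give a related example for unweighted neighbors in a specially constructed metric space, also with a noiseless label having all moments. Here the space is the real line, and the failure is caused by the weights.

## IV. CONVEX HULLS OF NEAR NEIGHBORS

*Theorem 2 (Convex neighborhood):* Suppose that $X$ has a Lebesgue density and that $k(n)/\ln\ln n\to\infty$. Then, with probability one, $X$ lies in the convex hull of $\{X_i:i\in J_n\}$ for all sufficiently large $n$.

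This contains Theorem 3 of [1], which assumes that $k/\ln n\to\infty$, that $k/n\to0$, and that the boundary of the support has measure zero.

We keep from [1] the idea of finding a neighbor in each of several sectors around a point where the density can be differentiated, using orthants for the sectors. Grouping sample sizes into dyadic blocks is the usual device of iterated logarithm arguments. The $\ln\ln n$ scale for near neighbors is familiar from Kiefer [7] and Devroye [8].

## V. DISCUSSION

The proof of Theorem 1 uses one property of LIME: no neighbor receives more than a constant multiple of the weight $1/k$. This follows from optimality against transfers between two neighbors, so multipliers, dual norms, and the exponential form can all be omitted. The same bound makes the weights vanish asymptotically, a property obtained separately in [1] from Fano's inequality.

The constant in (3) grows with the radius of the neighborhood. Proposition 1 shows that some such growth is unavoidable: a distant outlier can receive far more than $1/k$ when it is needed to pull the weighted mean toward the test point. It remains to determine which joint conditions on $k(n)$ and the tails of $X$ restore $L^r$ consistency for unbounded labels.

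## APPENDIX

*Proof:* [Lemma 1 (Exchange)] Put $c=L\|X_i-X_j\|/\lambda$ and suppose that $w_i>e^cw_j$. Choose $t>0$ with $w_i-t>e^c(w_j+t)$, and move weight $t$ from $i$ to $j$. The argument of $D$ stays in the ball of radius $R_n$ and moves by $t(X_j-X_i)$, so the distortion rises by at most $\lambda ct$. The entropy rises by

$$\int_0^t\ln\frac{w_i-s}{w_j+s}\,ds>ct .$$

Thus (2) decreases, a contradiction. For the second bound, use $\|X_i-X_j\|\le2R_n$ and sum the first over $j\in J_n$. ■

*Proof:* [Lemma 2 (Counting)] Put $X_0=X$. For $a,b\in\{0,\dots,n\}$, write $a\to b$ if $X_a\ne X_b$ and fewer than $k$ indices $l\in\{0,\dots,n\}\setminus\{a\}$ satisfy $\|X_l-X_a\|<\|X_b-X_a\|$. Each $i\in J_n$ has either $X_i=X_0$ or $0\to i$. Therefore

$$E\sum_iw_ig(X_i)\le Eg(X_0)+\frac Ck\sum_{i=1}^nE\big[g(X_i)1(0\to i)\big]=Eg(X_0)+\frac Ck\,E\Big[g(X_0)\sum_{i=1}^n1(i\to0)\Big],$$

where the equality comes from interchanging $X_0$ and $X_i$ in the $i$th term. It remains to show that at most $\gamma k$ indices have $i\to0$.

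By compactness, cover the unit sphere with finitely many sets, say $\gamma$, of diameter less than 1. Translate so that $X_0=0$. Among the indices $i\to0$ whose direction $\theta_i=X_i/\|X_i\|$ lies in a given set, let $a$ maximize $\|X_a\|$. Every other such index $l$ satisfies

$$\|X_a-X_l\|\le\big(\|X_a\|-\|X_l\|\big)+\|X_l\|\,\|\theta_a-\theta_l\|<\|X_a\| .$$

Since $a\to0$, there are fewer than $k$ such $l$. Each of the $\gamma$ sets thus accounts for at most $k$ indices. ■

*Proof:* [Theorem 1 (LIME Consistency)] Almost surely $R_n$ is at most the diameter of the support, so Lemma 1 gives $w_i\le C/k$ for a constant $C$. Also $R_n\to0$ almost surely, by the argument of Cover and Hart [9]: every ball centered at a point of the support captures a positive limiting fraction of the sample, whereas $k/n\to0$.

Let $h(x,\cdot)$ be the conditional quantile function of $Y$ given $X=x$. Without changing the distribution of the data, we may take $Y_i=h(X_i,U_i)$, where the $U_i$ are iid uniform on $(0,1)$ and independent of the features. (This coupling is used for binary labels in [10, Ch. 5].) For $\varphi\in L^r(P_X\times du)$, define

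$$T_n\varphi=\sum_iw_i\,\varphi(X_i,U_i)-\int_0^1\varphi(X,u)\,du .$$

Then $T_n$ is linear, $\|h\|_r^r=E|Y|^r$, and $T_nh=\hat Y_n-m(X)$.

Set $g(x)=\int_0^1|\varphi(x,u)|^rdu$. By Jensen's inequality, the two terms of $T_n\varphi$ have $r$th absolute moments at most $E\sum_iw_ig(X_i)$ and $Eg(X)$, respectively. So Lemma 2 gives

$$\|T_n\varphi\|_r\le(2+\gamma C)\|\varphi\|_r\quad\text{for all } n. \tag{5}$$

Now let $\varphi$ be bounded by $M$ and have Lipschitz constant $M$. Replacing each $X_i$ by $X$ shows that $T_n\varphi$ is within $MR_n$ of

$$\sum_iw_i\Big(\varphi(X,U_i)-\int_0^1\varphi(X,u)\,du\Big).$$

Given the features, these summands are independent with mean zero, so the second moment of the sum is at most $M^2\sum_iw_i^2\le M^2C/k$. Hence $T_n\varphi\to0$ in probability, and also in $L^r$ because $|T_n\varphi|\le2M$.

By (5), $\limsup_n\|T_nh\|_r\le(2+\gamma C)\|h-\varphi\|_r$ for every bounded Lipschitz $\varphi$. Such functions are dense in $L^r(P_X\times du)$, so $\|T_nh\|_r\to0$. ■

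*Proof:* [Corollary 1] The preceding proof used bounded support and the definition of LIME only to obtain $w_i\le C/k$. It therefore applies, for any $P_X$, to the weights that equal the LIME weights when $R_n\le1$ and are uniform on $J_n$ otherwise. The resulting estimate differs from $\hat Y_n$ with probability at most $P(R_n>1)\to0$. This proves convergence in probability, and bounded convergence gives the second claim.

For classification, let $\hat P_y=\sum_iw_i1(Y_i=y)$. The excess error probability of $\operatorname{argmax}_y\hat P_y$ is at most $\sum_yE|\hat P_y-P(Y=y\mid X)|$, which tends to zero. ■

*Proof:* [Proposition 1 (Moments Do Not Suffice)] For $j\ge3$, put $\ell_j=4^j$, $q_j=2^{-j^2}$, and $n_j=2^{j^3}$. Give $X$ mass $q_j$ on $A_j=[\ell_j,\ell_j+1]$, mass $1/n_j$ on $O_j=[3\ell_j/2,\,3\ell_j/2+1]$, and the remaining mass on $[0,1]$, uniformly within each interval. Let $Y=q_j^{-2}$ when $X\in O_j$, and $Y=0$ when $X$ is in none of the $O_j$. All moments of $X$ and $Y$ are finite. For $n\ge2$, take

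$$k(n)=\big\lceil 2n\cdot2^{-(\log_2n)^{2/3}}\big\rceil ,$$

so that $k\to\infty$, $k/n\to0$, and $k(n_j)=2n_jq_j$.

Fix a large $j$, take $n=n_j$, and drop the subscript $j$. Let $G$ be the event that

- $O$ contains exactly one training point, called the outlier;
- each half of $A$ contains between $nq/3$ and $2nq/3$ training points;
- $[0,1]$ contains at least $k$ training points.

As $j\to\infty$, the first condition has probability tending to $1/e$, and the others have probability tending to 1 by Chebyshev's inequality. Thus $P(G)\to1/e$.

Suppose that $G$ occurs and that $X\in[\ell+1-\frac1{28},\,\ell+1]$. The training points in $A\cup O$ number at most $k$ and are closer to $X$ than all the others. Those in $[0,1]$ are closer than any to the right of $O$. So the neighbors are the outlier, all the points in $A$, and some points to the left of $A$.

Let $v$ be the weight of the outlier. By Lemma 1, weights within $A$ differ by a factor of at most $e<3$. The right half of $A$ therefore carries at most six times the weight of the left half. Hence at least one seventh of the weight $1-v$ lies at or below $\ell+\frac12$, and all of it lies at or below $\ell+1$. It follows that

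$$\sum_iw_i(X_i-X)\le v\ell+(1-v)\Big(\frac1{28}-\frac1{14}\Big). \tag{6}$$

If $v<1/(56\ell)$, then (6) is negative, and some other neighbor has weight at least $1/(2k)$. Move a sufficiently small weight $t\le1/(4k)$ from that neighbor to the outlier. The distortion falls by at least $t(\ell/2-1)$, while the entropy falls by at most $t\ln(4k)\le tj^3$. Since $\ell=4^j$, this contradicts optimality. So $v\ge1/(56\ell)$.

The labels are nonnegative, $m=0$ on $A$, and $X$ is independent of $G$. Consequently,

$$E|\hat Y_n-m(X)|\ge P(G)\cdot\frac q{28}\cdot\frac{q^{-2}}{56\ell}=\frac{P(G)}{1568}\,2^{j^2-2j}\to\infty .\qquad■$$

*Proof:* [Theorem 2 (Convex Neighborhood)] Let $f$ be the density. Spheres are null sets, so distance ties have probability zero. Write $B_t$ for the closed ball of radius $t$ about $x$. Lebesgue's differentiation theorem says that, for almost every $x$, the average of $|f-f(x)|$ over $B_t$ tends to zero as $t\to0$. By Fubini's theorem, we may fix $X=x$ with this property and with $f(x)>0$.

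For each of the $2^d$ closed orthants $Q$ with vertex $x$, the ratio $P_X(B_t\cap Q)/P_X(B_t)$ tends to $\operatorname{vol}(B_1\cap Q)/\operatorname{vol}(B_1)>0$ as $t\to0$. For $t\ge t_0>0$ it is at least $P_X(B_{t_0}\cap Q)>0$. So the ratio is at least some $c>0$, for all $t$ and $Q$.

For $N=2^j$, let $\kappa=\min\{k(n):N\le n\le2N\}$. Choose a ball $B$ about $x$ with $P_X(B)=\kappa/(6N)$, which is possible because $P_X(B_t)$ is continuous in $t$. Union bounds give

$$P(B\text{ contains at least }\kappa\text{ of }X_1,\dots,X_{2N})\le\binom{2N}{\kappa}\Big(\frac{\kappa}{6N}\Big)^{\kappa}\le(e/3)^{\kappa},$$

$$P(\text{some }B\cap Q\text{ contains none of }X_1,\dots,X_N)\le2^de^{-c\kappa/6}.$$

Since $\kappa/\ln j\to\infty$, both bounds are summable in $j$. By the Borel–Cantelli lemma, almost surely neither event occurs for large $j$. Then, for $N\le n\le2N$, every one of $X_1,\dots,X_n$ that lies in $B$ is among the $k(n)$ nearest neighbors. So every orthant contains a neighbor.

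If $x$ were outside the convex hull of the neighbors, some vector $a$ would satisfy $a'(X_i-x)<0$ for all $i\in J_n$. This is false for a neighbor in an orthant whose signs agree with those of $a$. ■
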